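\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\title{Computing Lewis weights to high precision\\ using a feasibility invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Gribling, Sidford, and Zhang (2026) that, for $p\ge4$, an $\eps$-estimate of the $\ell_p$-Lewis weights of $A\in\R^{m\times n}$ can be obtained from $O(p^2\log(m/\eps))$ leverage score computations. We observe that their iteration never leaves the feasible region of the convex program of Cohen and Peng. H\"older's inequality then gives spectral convergence directly, with no derivatives, determinants, or entropy. The proof covers every $p>2$ and every step size up to $2/p$. At the largest step size, $\lceil p\log(p\sqrt m/\eps)\rceil$ iterations suffice.
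\end{abstract}

\section{Introduction}

The \emph{$\ell_p$-Lewis weights} of a matrix $A\in\R^{m\times n}$ quantify how much each row contributes to the norm $x\mapsto\|Ax\|_p$. They originate in Banach space theory~\cite{Lew78} and are now used in row sampling~\cite{CP15} and interior point methods~\cite{LS19}.

Throughout, $A$ is \emph{non-degenerate}: it has rank $n$ and its rows $a_1^\top,\dots,a_m^\top$ are nonzero. Its \emph{leverage scores} are $\sigma(A)_i:=a_i^\top(A^\top A)^{-1}a_i$. They form the diagonal of an orthogonal projection of rank $n$, so they lie in $(0,1]$ and sum to $n$.

\begin{definition}[Lewis weights and estimates]\label{def:lewis}
The equation $w=\sigma(\Diag(w)^{\frac12-\frac1p}A)$ has exactly one solution $w\in\R^m_{>0}$~\cite{Lew78,CP15}. This solution, written $\sigma_p(A)$, is the vector of \emph{$\ell_p$-Lewis weights}. An \emph{$\eps$-estimate} of it is a vector $\widehat w$ with $(1-\eps)\sigma_p(A)\le\widehat w\le(1+\eps)\sigma_p(A)$.
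\end{definition}

For $p>2$, Cohen and Peng~\cite{CP15} characterize these weights through the convex program
\begin{equation}\label{eq:program}
\min_{M\succ0}\ -\log\det M\quad\text{s.t.}\quad\sum_{i\in[m]}(a_i^\top Ma_i)^{p/2}\le n.
\end{equation}
Only its constraint will matter here.

Algorithms for estimating $\sigma_p(A)$ are compared by their number of \emph{leverage score computations}, that is, exact evaluations of $\sigma(DA)$ with $D$ diagonal. The main theorem of Gribling, Sidford, and Zhang~\cite[Theorem~1]{GSZ26} states that, for all $p>2$, an $\eps$-estimate can be found with
\begin{equation}\label{eq:gsz}
O\big(p^2\log(mp\alpha_p/\eps)\big)
\end{equation}
such computations, where $\alpha_p:=\frac2{p-2}$. This paper asks:
\begin{center}
\emph{How little machinery is needed to prove this bound?}
\end{center}

\subsection{Prior work}

For $p<4$, Cohen and Peng~\cite{CP15} compute the weights by iterating the map $v\mapsto\tau(v)^{p/2-1}$, where
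\[
\tau_i(v):=a_i^\top\big(A^\top\Diag(v)A\big)^{-1}a_i .
\]
Their contraction argument stops working at $p=4$. For $p\ge4$, Fazel, Lee, Padmanabhan, and Sidford~\cite{FLPS22} obtained the bound $O(p^3\log(mp/\eps))$ by a descent method.

The algorithm of~\cite{GSZ26} is a damped form of the Cohen--Peng iteration. It is analyzed there as a Bregman gradient method for a matrix potential. The analysis extends the theory of relative smoothness to a local setting, maintains a coordinatewise bound on the iterates, and uses that bound to control a Hessian between consecutive iterates. Song~\cite{Son26} showed that a longer step of this method resets the norm of a fourth-moment operator to a constant. Adding a local accelerated phase, he reached $O(p\log(mp)+\sqrt p\log(1/\eps))$ computations.

The simplest earlier proof we know of is due to Padmanabhan~\cite{Pad26}. It concerns a different algorithm, the iteration $w\mapsto\sigma(\Diag(w)^{1/2-1/p}A)$ from Lee's thesis~\cite{Lee16}, and has two stages. The first combines the Jensen, matrix Cauchy--Schwarz, and H\"older inequalities to show that the Kullback--Leibler (KL) divergence from the Lewis weights contracts by $1-2/p$. The second passes from the KL bound to a spectral approximation, and from there to an estimate. The result is a bound of $O(p\log(p\sqrt m/\eps))$, which she extends to block weights and inexact leverage scores. She also reports an independent proof of the KL contraction by Li Chen. Chu and Li~\cite{CL26} obtain a comparable bound for the same iteration from a general mirror descent framework.

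\subsection{Our results}

We analyze the iteration of~\cite{GSZ26}, with the same starting point $v^{(0)}=\ones$ and the same output $\widehat w=\tau(v^{(T)})^{p/2}$. With step size $1/L$, it reads
\begin{equation}\label{eq:update}
\boxed{\quad v^{(t+1)}=\Big(1-\frac1L\Big)v^{(t)}+\frac1L\,\tau(v^{(t)})^{p/2-1}.\quad}
\end{equation}
Algorithm~\ref{alg:main} gives the pseudocode, leaving $L$ and $T$ as parameters.

\begin{theorem}\label{thm:main}
Let $p>2$ and $0<\eps<1$. For every $L\ge p/2$ and every integer $T\ge2L\log(p\sqrt m/\eps)$, Algorithm~\ref{alg:main} returns an $\eps$-estimate of $\sigma_p(A)$ using $T+1$ leverage score computations. In particular, for $L=p/2$ one may take $T=\lceil p\log(p\sqrt m/\eps)\rceil$.
\end{theorem}

Since $p\alpha_p>2$ and $\log p\le p$, this proves the bound~\eqref{eq:gsz} for all $p>2$. The iteration count has the same order as that of~\cite{Pad26} and does not improve on~\cite{Son26}; see Table~\ref{tab:summary}. Our contribution is the proof.

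\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
Leverage score computations & Method of proof & Reference\\
\hline\hline
$O(p^3\log(mp/\eps))$ & descent with rounding & \cite{FLPS22}\\
$O(p^2\log(m/\eps))$ & local relative smoothness & \cite{GSZ26}\\
$O(p\log(mp)+\sqrt p\log(1/\eps))$ & fourth moments and acceleration & \cite{Son26}\\
$O(p\log(mp/\eps))$ & KL contraction, then conversion & \cite{Pad26}\\
$O(p\log(mp/\eps))$ & mirror descent, then conversion & \cite{CL26}\\
$O(p\log(mp/\eps))$ & feasibility and H\"older's inequality & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\caption{Bounds for computing an $\eps$-estimate when $p\ge4$, and how they are obtained.}
\label{tab:summary}
\end{table}

The parameters printed in~\cite[Algorithm~1]{GSZ26} are $L=32p\max\{1,p/2-1\}$ and $T=\lceil4L\log(2m/\bar\eps)\rceil$, with $\bar\eps=\eps/(2+2\alpha_p)$. They satisfy $T\ge2L\log(16m^2/\eps^2)$, so Theorem~\ref{thm:main} applies to them unchanged when $p\le16m^{3/2}/\eps$. It applies for every $p$ if one sets $\bar\eps=\eps/p$ instead. Some adjustment is necessary for very large $p$: Appendix~\ref{app:large} gives a fixed matrix on which the printed parameters fail as $p\to\infty$. The choice $L=p/2$ attains~\eqref{eq:gsz} with no restriction.

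\subsection{Approach}

Put $q=p/2$ and consider first the $1\times1$ matrix $A=(1)$. For $L=q$, the update~\eqref{eq:update} is Newton's iteration $v\mapsto(1-\frac1q)v+\frac1qv^{1-q}$ for the equation $v^q=1$, which has a familiar analysis. By the AM--GM inequality, every iterate is at least $1$. Hence $v^{1-q}\le1$, and so $v-1$ shrinks by a factor $1-\frac1q$ in each step.

We carry this argument over to matrices. Write $H(v)=A^\top\Diag(v)A$. The condition $v\ge1$ becomes the condition that $H(v)^{-1}$ is feasible for~\eqref{eq:program}. The AM--GM inequality becomes the log-convexity of $\tau_i$. This property is known: it is Lemma~3.4 of Cohen, Cousins, Lee, and Yang~\cite{CCLY19}, who, like Lee~\cite{Lee16}, use it to get low-precision guarantees for an average of many iterates. We apply it within a single step, where it bounds the left side of the constraint by a sum of leverage scores. Thus a step of size $2/p$ reaches the feasible region from any point, a property similar in spirit to the reset in~\cite{Son26}.

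Now normalize so that $H=I$ at the fixed point. By feasibility and H\"older's inequality, $\tr H^{-1}\le n$ at every iterate, and each step averages $H$ with a matrix of trace at most $n$. So $\tr(H+H^{-1}-2I)$ becomes exponentially small, which forces every eigenvalue of $H$ to $1$.

This trace is the symmetrization of the Bregman divergence used in~\cite{GSZ26}, but the only quantity we follow from step to step is $\tr H$, which is \emph{linear} in the iterate. Hence there is no second-order error to control, as there is in~\cite{GSZ26,Son26}. The bound is also spectral from the outset, so the conversion from a KL divergence or an objective value in~\cite{Pad26,CL26} is not needed. The last step, from a spectral approximation to an estimate, is the same as in~\cite{GSZ26,Pad26,CL26}.

\subsection{Preliminaries: paper organization and notation}

Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:main}. It does not depend on the appendix.

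\paragraph{General notation.}
Powers of vectors and inequalities between vectors are taken entrywise, $\ones$ is the all-ones vector, and $\preceq$ is the positive semidefinite order. Logarithms are natural.

\paragraph{Lewis weight notation.}
We set $q:=p/2>1$ and $v_*:=\sigma_p(A)^{1-1/q}$. For $v\in\R^m_{>0}$ we write $H(v):=\sum_{i\in[m]}v_ia_ia_i^\top$, so that $\tau_i(v)=a_i^\top H(v)^{-1}a_i>0$.

\section{Analysis based on a feasibility invariant}\label{sec:proof}

In this section we collect the basic facts about $\tau$, show that the iterates stay feasible, and deduce Theorem~\ref{thm:main}.

\subsection{Properties of \texorpdfstring{$\tau$}{tau}}

The leverage scores of $\Diag(v)^{1/2}A$ are the numbers $v_i\tau_i(v)$. So one leverage score computation gives $\tau(v)$, and Definition~\ref{def:lewis} says that
\begin{equation}\label{eq:fixed}
\tau(v_*)^q=\sigma_p(A)\qquad\text{and}\qquad\tau(v_*)^{q-1}=v_*.
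\end{equation}
By linearity of the trace, all $u,v\in\R^m_{>0}$ satisfy
\begin{equation}\label{eq:trace}
\ip{u}{\tau(v)}=\tr\big(H(u)H(v)^{-1}\big),\qquad\text{and in particular}\qquad\ip{u}{\tau(u)}=n.
\end{equation}

\begin{lemma}[Lemma 3.4 of \cite{CCLY19}]\label{lem:convex}
Each function $\log\tau_i$ is convex on $\R^m_{>0}$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $1/\tau_i(v)=\min\{x^\top H(v)x: a_i^\top x=1\}$, attained at $x=H(v)^{-1}a_i/\tau_i(v)$. This is a minimum of linear functions of $v$, so it is concave, and hence so is its logarithm.
\end{proof}

\subsection{Feasibility and convergence of the iterates}

Here we analyze Algorithm~\ref{alg:main}. Its iterates are positive because $L\ge q>1$, and it evaluates $\tau$ exactly $T+1$ times.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The iteration of \cite{GSZ26} with free parameters}\label{alg:main}
\KwIn{non-degenerate $A\in\R^{m\times n}$, $p=2q>2$, $L\ge q$, number of iterations $T$}
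$v^{(0)}\leftarrow\ones$\;
\For{$t=0,\dots,T-1$}{
$v^{(t+1)}\leftarrow(1-\frac1L)\,v^{(t)}+\frac1L\,\tau(v^{(t)})^{q-1}$\;
}
\Return{$\widehat w=\tau(v^{(T)})^q$}
\end{algorithm}

\begin{lemma}[Feasibility]\label{lem:feasible}
The set $\K:=\{v\in\R^m_{>0}:\sum_{i\in[m]}\tau_i(v)^q\le n\}$ contains $v_*$ and every iterate $v^{(t)}$.
\end{lemma}

\begin{proof}
We have $v_*\in\K$ by~\eqref{eq:fixed}, and $v^{(0)}\in\K$ because $\tau(\ones)^q=\sigma(A)^q\le\sigma(A)$. Suppose that $v=v^{(t)}\in\K$, and put $u=\tau(v)^{q-1}$ and $z=(1-\frac1q)v+\frac1qu$. By Lemma~\ref{lem:convex} and~\eqref{eq:trace},
\[
\sum_{i\in[m]}\tau_i(z)^q\le\sum_{i\in[m]}\tau_i(v)^{q-1}\tau_i(u)=\ip{u}{\tau(u)}=n,
\]
so $z\in\K$. The set $\K$ is convex, since each $\tau_i^q=\exp(q\log\tau_i)$ is a convex function. It therefore contains $v^{(t+1)}=(1-\frac qL)v+\frac qLz$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
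For $u,v\in\K$, H\"older's inequality gives $\ip{\tau(u)^{q-1}}{\tau(v)}\le\|\tau(u)\|_q^{q-1}\|\tau(v)\|_q\le n$. By Lemma~\ref{lem:feasible} we may apply this to $v^{(t)}$ and $v_*$ in either order. With~\eqref{eq:fixed}, this gives
\begin{equation}\label{eq:holder}
\ip{\tau(v^{(t)})^{q-1}}{\tau(v_*)}\le n\qquad\text{and}\qquad\ip{v_*}{\tau(v^{(t)})}\le n.
\end{equation}
The first inequality and the update rule yield
\[
\ip{v^{(t+1)}}{\tau(v_*)}-n\le\Big(1-\frac1L\Big)\Big(\ip{v^{(t)}}{\tau(v_*)}-n\Big).
\]
Initially $\ip{\ones}{\tau(v_*)}=\sum_i\sigma_p(A)_i^{1/q}\le m$. Hence, by the choice of $T$,
\begin{equation}\label{eq:decay}
\ip{v^{(T)}}{\tau(v_*)}-n\le me^{-T/L}\le(\eps/p)^2.
\end{equation}

Let $e^{x_1},\dots,e^{x_n}$ be the eigenvalues of $H(v_*)^{-1/2}H(v^{(T)})H(v_*)^{-1/2}$. By~\eqref{eq:trace}, \eqref{eq:decay}, and the second inequality in~\eqref{eq:holder},
\[
\sum_{j\in[n]}x_j^2\le\sum_{j\in[n]}\big(e^{x_j}+e^{-x_j}-2\big)=\ip{v^{(T)}}{\tau(v_*)}+\ip{v_*}{\tau(v^{(T)})}-2n\le(\eps/p)^2.
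\]
Thus $e^{-\eps/p}H(v_*)\preceq H(v^{(T)})\preceq e^{\eps/p}H(v_*)$. Inverting shows that each $\tau_i(v^{(T)})$ is within a factor $e^{\eps/p}$ of $\tau_i(v_*)$. Taking $q$-th powers and using~\eqref{eq:fixed}, we conclude that
\[
1-\eps\le e^{-\eps/2}\le\frac{\widehat w_i}{\sigma_p(A)_i}\le e^{\eps/2}\le1+\eps\qquad\text{for all }i\in[m].\qedhere
\]
\end{proof}

\section{Conclusion}

The damped Cohen--Peng iteration of~\cite{GSZ26} converges because it preserves the constraint of~\eqref{eq:program}. Given that constraint, a linear recurrence for one trace and a fixed bound on another control the whole spectrum. The argument permits step size $2/p$, at which the iteration matches the guarantee known for Lee's fixed-point iteration. We do not know whether the $\sqrt p\log(1/\eps)$ dependence of~\cite{Son26} has an equally short proof.

\appendix
\section{The choice of parameters for very large \texorpdfstring{$p$}{p}}\label{app:large}

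In Theorem~\ref{thm:main}, the ratio $T/L$ grows with $p$ even when $A$ and $\eps$ are fixed. Here we show that it must.

\begin{proposition}\label{prop:large}
Let $A$ have rows $(1,0)$, $(0,1)$, and $(\frac12,\frac12)$, and fix $C>0$ and $0<\eps<1$. For all sufficiently large $p$, all $L\ge p/2$, and all $T\le CL$, the output of Algorithm~\ref{alg:main} is not an $\eps$-estimate of $\sigma_p(A)$.
\end{proposition}

\begin{proof}
By symmetry and uniqueness, $v_*$ and all iterates have the form $v=(x,x,y)$. The matrix $H(v)$ then has eigenvectors $(1,-1)$ and $(1,1)$, with eigenvalues $x$ and $x+y/2$. Hence
\[
\tau_1(v)=\tau_2(v)=\frac1{2x}+\frac1{2x+y},\qquad\tau_3(v)=\frac1{2x+y},\qquad\frac{\tau_1(v)}{\tau_3(v)}=2+\frac y{2x}.
\]
At $v_*$, equation~\eqref{eq:fixed} gives $y/x=(\tau_3/\tau_1)^{q-1}\le2^{1-q}$. At every iterate, Lemma~\ref{lem:feasible} gives $\tau_1=\tau_2\le1$, so $x\le1$ by induction. At the last iterate, $y\ge(1-1/L)^T\ge4^{-C}$ provided $p\ge4$. Therefore
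\[
\frac{\widehat w_1/\widehat w_3}{\sigma_p(A)_1/\sigma_p(A)_3}\ge\left(\frac{2+4^{-C}/2}{2+2^{-q}}\right)^{q}.
\]
The right side tends to infinity with $p$. For an $\eps$-estimate, the left side is at most $\frac{1+\eps}{1-\eps}$.
\end{proof}

For the parameters printed in~\cite[Algorithm~1]{GSZ26}, the ratio $T/L$ stays bounded as $p\to\infty$, so Proposition~\ref{prop:large} applies to them. The discrepancy comes from the last display in the proof of their Theorem~1, which omits the exponent $p/2-1$ on a ratio of quadratic forms. Restoring it costs only a factor of $p$ inside the logarithm. By Theorem~\ref{thm:main}, the bound~\eqref{eq:gsz} holds exactly as stated once the step size is $2/p$.

\end{document}
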